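\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{Unilateral interactions can double the convergence rate of opinion dynamics\\ on complete networks with Gaussian strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

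\begin{abstract}
How fast opinions settle on a signed network depends on the type of each interaction. Yao and Li distinguished three bilateral types, $(+/+)$, $(-/-)$ and $(+/-)$, and two unilateral types, $(+/0)$ and $(-/0)$. When the types are drawn at random and the strengths are Gaussian, their convergence rates for $n$ individuals are at best $\frac12\log n+O(1)$. We ask how much is gained by choosing the type of every pair after seeing the strengths. The strengths are absolute values of independent standard normal variables, the self-confidence level $d$ is fixed, and all results hold with probability tending to one. First, on any network, no choice in which everyone listens to a fixed positive fraction of the population has a rate above $\frac12\log n+O(1)$. Second, on the complete network with $d$ larger than the mean strength, no choice at all has a rate above $\log n+O(1)$. Third, on the complete network and for every $d>0$, we construct a choice with rate $\log n-O(\log\log n)$. Thus, on the complete network with $d$ larger than the mean strength, allowing unilateral interactions asymptotically doubles the optimal rate, although no strength that remains in use is altered.
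\end{abstract}

\maketitle

\section{Introduction}

In the DeGroot model, individuals repeatedly replace their opinions by weighted averages \cite{DeGroot}. The Altafini model also allows negative weights, which represent mistrust \cite{Altafini,Xia}. Opinions in these models converge geometrically. The convergence rate $r$ is minus the logarithm of the largest modulus of an eigenvalue other than $1$.

Yao and Li \cite{YaoLi} studied this rate on large random networks with five interaction types, and later added time delays \cite{YaoLi2}. They drew the type of each pair independently, derived the rate from the circular and elliptic laws, and optimized the proportions in some mixtures of two types. For Gaussian strengths, fixed connectivity and fixed self-confidence, their fastest scenarios have $r=\frac12\log n+O(1)$. Their Example 1, with four individuals, shows that changing the type of a single pair can change the rate even though all strengths stay the same. This suggests optimizing the type of every pair, and not only the proportions.

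Earlier work approaches such a problem from two sides. One side concerns design. If the weights may be chosen freely, convergence can be accelerated by convex optimization \cite{XiaoBoyd}, and time-varying weights can even finish in finite time \cite{Hendrickx}. If only signs may be chosen, the best known results concern symmetric signings of graphs \cite{BiluLinial,MSS}, where the Frobenius norm rules out anything below the square-root scale. The other side concerns rare events. Ben Arous and Zeitouni proved a large deviation principle at speed $n^2$ for the spectrum of a real Gaussian matrix \cite{BZ}. Han recently showed, for i.i.d.\ subgaussian entries with a bounded density, that the spectral radius falls below the circular-law value by a fixed factor with probability at most $e^{-cn^2}$ \cite{Han}. These estimates do not cover zero patterns or normalized rows. To our knowledge, no choice of types was known to beat $\frac12\log n+O(1)$ in the Gaussian model of \cite{YaoLi}, and that rate had not been proved optimal even among bilateral choices.

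Three questions therefore arise: a) When is the rate $\frac12\log n$ optimal? b) What is the absolute limit? c) Can the limit be reached? We answer them for standard Gaussian strengths and a fixed self-confidence level $d>0$. Each statement holds with probability tending to one.
\begin{itemize}
\item On any network, every choice of types in which each individual listens to at least $\delta n$ others has $r\le\frac12\log n+O(1)$, for fixed $\delta>0$ (Theorem \ref{thm:half}). This includes all random scenarios of \cite{YaoLi} with fixed connectivity, and all bilateral choices on the complete network.
\item On the complete network with $d>\sqrt{2/\pi}$, every choice of types has $r\le\log n+O(1)$ (Theorem \ref{thm:one}).
\item On the complete network, some choice of types has $r\ge\log n-31\log\log n-O(1)$ (Theorem \ref{thm:main}). This is our main result. The network is a hierarchy with a stubborn leader and a narrow feedback path.
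\end{itemize}

Several ideas are borrowed. The proof of Theorem \ref{thm:half} combines Arnoldi residuals with the randomness of one distinguished row, a strategy used in \cite{Han}. To handle arbitrary patterns, we follow a separate residual for each individual. The construction uses classical single-input pole placement \cite{Wonham,MehrmannXu}, the Schur change of variables of \cite{EKS,Edelman}, and Lueker's theorem on random subset sums \cite{Lueker}. Subset sums were used to imitate prescribed weights in neural networks in \cite{Pensia}. Imitating each weight once is not enough here, because the eigenvalues of a nearly nilpotent matrix are extremely sensitive. We add a chain of small groups in which each group cancels the error left by its predecessors.

Section \ref{sec:pre} gives the model and two known lemmas, and Section \ref{sec:setup} states the optimization problem. Section \ref{sec:main} proves the results. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes. Table \ref{tab} lists the notation. Throughout, $n$ is sufficiently large.

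\begin{table}[ht]
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\ell$, $\mu$ & $\log n$ and $\sqrt{2/\pi}$\\
whp & with probability tending to $1$ as $n\to\infty$\\
$c$, $C$ & positive constants that may change and depend only on $d$ and $\delta$\\
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\|\cdot\|_1$, $\|\cdot\|_F$ & sum of the moduli of a vector, Frobenius norm\\
$\|\cdot\|_\infty$ & largest modulus in a vector, largest absolute row sum of a matrix\\
$e_i$, $\one_{\cB}$ & $i$-th coordinate column, indicator row of a set $\cB$\\
$\chi_B$, $\rho(B)$ & characteristic polynomial and spectral radius of $B$\\
$\varphi$ & standard normal density on $\R^k$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Assignments of interaction types}

The strengths $Z_{ij}$, $i\ne j$, are independent absolute values of standard normal variables, as in the simulations of \cite{YaoLi}. Their mean is $\mu$. By standard tail bounds, whp
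\begin{equation}\label{eq:basic}
\max_{i\ne j}Z_{ij}\le3\sqrt\ell,\qquad \max_i\Big(d+\sum_{j\ne i}Z_{ij}\Big)\le(\mu+o(1))n\le n .
\end{equation}

\begin{definition}
An \emph{assignment} is an array $\varepsilon_{ij}\in\{0,1,-1\}$, $i\ne j$, which may depend on the strengths. Individual $i$ \emph{listens to} $j$ if $\varepsilon_{ij}\ne0$. The assignment is \emph{complete} if in every pair at least one individual listens to the other. It is \emph{complete and bilateral} if both always do.
\end{definition}

A complete assignment gives every pair one of the five types $(+/+)$, $(-/-)$, $(+/-)$, $(+/0)$, $(-/0)$. This is the case of connectivity $P=1$ in \cite{YaoLi}. Other networks are obtained by setting $\varepsilon_{ij}=\varepsilon_{ji}=0$ on the pairs that do not interact.

\subsection{Model formulation}

Fix the self-confidence level $d>0$. As in \cite{YaoLi}, opinions evolve by $X(k+1)=WX(k)$, where
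\begin{equation}\label{eq:model}
S_{ij}=\varepsilon_{ij}Z_{ij},\qquad D_i=d+\sum_{j\ne i}|S_{ij}|,\qquad W_{ii}=\frac d{D_i},\qquad W_{ij}=\frac{S_{ij}}{D_i}.
\end{equation}
We use the exact row sums $D_i$ throughout. They depend on who listens to whom, but not on the signs.

\subsection{Some basic lemmas}

\begin{lemma}[Lueker \cite{Lueker}, as stated in Theorem 1 of \cite{daCunha}]\label{lem:lueker}
There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1/3$, and take at least $C_0\log(1/\epsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of a subset sum of these variables.
\end{lemma}

Let $B$ be a real $M\times M$ matrix with simple eigenvalues, and let $\cV$ be a real invariant subspace of dimension $k$. If the columns of $U$ are an orthonormal basis of $\cV$, then $BU=UG_{\cV}$ for a $k\times k$ matrix $G_\cV$. Put $\Delta_\cV=\prod|\zeta-\zeta'|$, where $\zeta$ runs over the eigenvalues of $G_\cV$ and $\zeta'$ over the other eigenvalues of $B$. This is the Jacobian of the partial real Schur decomposition: it is the absolute determinant of $Y\mapsto B'Y-YG_\cV$, where $B'$ is the compression of $B$ to $\cV^\perp$. The corresponding change of variables reads as follows.

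\begin{lemma}[see \cite{EKS} for $k=1$ and \cite{Edelman} for $k=2$]\label{lem:schur}
Let $B$ have a density, let $\cG$ be an event determined by $B$, and let $k\in\{1,2\}$. Let $F_U$ be the density of $BU$ restricted to $\cG$, obtained by integrating over fibres. For every measurable $\phi\ge0$ that is invariant under orthogonal conjugation,
\[
\E\Big[1_\cG\sum_{\dim\cV=k}\frac{\phi(G_\cV)}{\Delta_\cV}\Big]=\Omega_k\,\E_U\int_{\R^{k\times k}}\phi(G)F_U(UG)\,dG .
\]
Here $U$ is a uniformly random $M\times k$ matrix with orthonormal columns, and $\Omega_k$ is the volume of the Grassmannian.
\end{lemma}

Since $\Omega_1=|\mathbb S^{M-1}|/2$ and $\Omega_2=|\mathbb S^{M-1}||\mathbb S^{M-2}|/(4\pi)$, Stirling's formula gives $\Omega_k\le M^2(2\pi e/M)^{kM/2}$ for large $M$. We also use Hoeffding's inequality, Gaussian concentration, and the bound $(2+o(1))\sqrt M$ that holds whp for the norm of a standard Gaussian matrix, with or without its diagonal \cite{Vershynin}.

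\section{Problem setup}\label{sec:setup}

The convergence rate defined in \cite{YaoLi} is
\[
r(W)=-\log\max\{|\lambda|:\ \lambda\text{ is an eigenvalue of }W,\ \lambda\ne1\}.
\]
Let $r_5$ be its maximum over all complete assignments, and let $r_3$ be its maximum over the complete bilateral ones. Both are functions of the strengths, and our aim is to find their growth with $n$.

\begin{lemma}\label{lem:mult}
For a complete assignment, $1$ is an eigenvalue of $W$ of algebraic multiplicity at most one.
\end{lemma}
\begin{proof}
The spectrum of $W$ is the union of the spectra of its strongly connected components. If a component listens to an outsider, the entrywise modulus of its block is irreducible and substochastic with a deficient row. Its spectral radius is then below $1$. Only one component listens to no outsider, since two such components would not interact. The modulus of its block is irreducible and stochastic. By the theorems of Wielandt and Perron--Frobenius \cite{Horn}, every eigenvalue of modulus $1$ of that block is simple.
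\end{proof}

Unilateral types can make $W$ triangular, but this alone gives slow convergence.

\begin{example}\label{ex:acyclic}
Order the individuals in any way, and let each listen exactly to the earlier ones. The eigenvalues are the numbers $d/D_i$. By \eqref{eq:basic}, the second individual has $d<D_i\le d+3\sqrt\ell$. Hence $r\le\frac12\log\log n+O(1)$ whp.
\end{example}

The top of the hierarchy can be replaced by a large group whose members listen to each other. This removes the large diagonal entries, but random signs give the group eigenvalues on the square-root scale. Our construction removes those eigenvalues by feedback.

\section{Main results}\label{sec:main}

We first prove the two upper bounds on the rate. We then study the group at the top of the hierarchy, and finally build the fast assignment.

\subsection{Assignments in which everyone listens widely}

\begin{theorem}\label{thm:half}
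Fix $d>0$ and $0<\delta<1$. There is a constant $C$ such that, whp, every assignment in which each individual listens to at least $\delta n$ others satisfies $r(W)\le\frac12\log n+C$.
\end{theorem}

\begin{proof}
Fix such an array $\varepsilon$, and let $N_i$ be the set to which $i$ listens. Call an outcome \emph{fast} if $0<D_i\le n$ for all $i$ and every eigenvalue other than $1$ has modulus at most $\alpha/\sqrt n$. We show that a fast outcome has probability at most $4^{-n^2}$ for a small constant $\alpha\in(0,1)$. The theorem then follows from \eqref{eq:basic} and a union bound over at most $3^{n^2}$ arrays.

\emph{Step 1: a well-connected individual.}
Let $\cU$ be a minimal nonempty set in which each member listens to at least $\delta(n+|\cU|)/2$ members. The whole population has this property, so $\cU$ exists. By averaging, some $a\in\cU$ is listened to by a set $\cX_0\subseteq\cU$ of size at least $\delta n/2$. Form $\cX_{t+1}$ by adding to $\cX_t$ the members of $\cU$ who listen to at least $\delta^2n/8$ members of $\cX_t$.

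Suppose $\cX_{t+1}\ne\cU$. By minimality, some $i\in\cU\setminus\cX_{t+1}$ listens to more than $\delta|\cX_{t+1}|/2\ge\delta^2n/4$ members of $\cX_{t+1}$. Fewer than $\delta^2n/8$ of them lie in $\cX_t$, so $|\cX_{t+1}\setminus\cX_t|>\delta^2n/8$. It follows that $\cX_g=\cU$ for $g=\lceil8/\delta^2\rceil$. Put
\[
q=\Big\lfloor\frac{\delta^2n}{10(g+1)}\Big\rfloor,\qquad k=\lfloor q/4\rfloor .
\]

\emph{Step 2: Gaussian rows.}
The density of $Z_{ij}$ is at most twice the normal density. At the cost of a factor $2^{n^2}$, we may therefore take the $Z_{ij}$ to be standard normal, with $D_i=d+\sum_{j\in N_i}Z_{ij}$. Condition on values $D_i\in(0,n]$. The rows of $S$ remain independent. Row $i$ is a fixed vector plus a standard Gaussian vector in the space of vectors supported on $N_i$ and orthogonal to $(\varepsilon_{ij})_j$. Let $\pi_i$ be the orthogonal projection onto that space.

Let $W_0$ be $W$ with row $a$ replaced by zero. Define
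\[
x_l=W_0^{\,l}e_a,\qquad \nu_{i,l}=\operatorname{dist}\big(\pi_ix_l,\ \operatorname{span}\{\pi_ix_0,\dots,\pi_ix_{l-1}\}\big).
\]
The vectors $x_0,\dots,x_l$ reveal only the products of the rows $j\ne a$ with $x_0,\dots,x_{l-1}$. Given these vectors, the coordinates $x_{l+1}(j)$, $j\ne a$, are therefore independent Gaussians with standard deviations $\nu_{j,l}/D_j\ge\nu_{j,l}/n$.

\emph{Step 3: the residuals $\nu_{a,l}$ are often large.}
Let $l<k$, and let $\nu^*_{i,l}$ be the $q$-th largest of the numbers $\nu_{j,l}$, $j\in N_i\setminus\{a\}$. Restrict $x_{l+1}$ to the $q$ corresponding coordinates. Then $\nu_{i,l+1}$ is at least the distance of this restriction from a known subspace of dimension at most $l+2\le q-2k$. Suppose $\nu^*_{i,l}>0$, and project onto $2k$ directions orthogonal to that subspace. The projection has density at most $(n/\nu^*_{i,l})^{2k}$. The unit ball of $\R^{2k}$ has volume $\pi^k/k!$, and $k\ge cn$, so
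\[
\Prob\big(\sqrt n\,\nu_{i,l+1}\le t\,\nu^*_{i,l}\mid x_0,\dots,x_l\big)\le(Ct)^{2k}\qquad(t>0).
\]
Let $\beta_l$ be the minimum of $1$ and the ratios $\sqrt n\,\nu_{i,l+1}/\nu^*_{i,l}$ with $\nu^*_{i,l}>0$. A union bound over $i$ and integration give $\E[\beta_l^{-k}\mid x_0,\dots,x_l]\le C^k$. By Markov's inequality,
\begin{equation}\label{eq:beta}
\Prob\big(\beta_0\cdots\beta_{k-1}<\alpha^{k/4}\big)\le(C\alpha^{1/4})^{k^2}.
\end{equation}

Call $i$ \emph{active at time} $l\le k$ if $\nu_{i,l}\ge\frac12n^{-l/2}\beta_0\cdots\beta_{l-1}$. The members of $\cX_0$ are active at time $0$, because $\|\pi_ie_a\|^2=1-1/|N_i|$. If $q$ members of $N_i\setminus\{a\}$ are active at time $l$, then $i$ is active at time $l+1$. Since $(\delta^2n/8-1)/(g+1)\ge q$, the pigeonhole principle shows inductively that each member of $\cX_t$, $t\le g$, is active at some time in $[0,t]$. The same argument, now by induction on $l$, shows that each member of $\cU$ is active in every interval $[l,l+g]\subseteq[0,k]$. Thus $a$ is active at no fewer than $ck$ times in $[k/2,k]$.

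\emph{Step 4: the row of $a$.}
Condition on all other rows, outside the event in \eqref{eq:beta}. Let $m_{l+1}$ be the product of row $a$ of $W$ with $x_l$. As power series,
\[
\det(I-tW)=\det(I-tW_0)\Big(1-\sum_{l\ge1}m_lt^l\Big).
\]
Taking logarithms shows that $\tr W^{l+1}$ equals $(l+1)m_{l+1}$ plus a function of $W_0,m_1,\dots,m_l$. Given these quantities, $m_{l+1}$ is Gaussian with standard deviation at least $\nu_{a,l}/n$.

In a fast outcome, $|\tr W^{l+1}-j|\le n(\alpha/\sqrt n)^{l+1}$ for all $l$, where $j$ is the multiplicity of the eigenvalue $1$. Fix $j$. At a time $l\ge k/2$ when $a$ is active, this inequality has conditional probability at most $2n^2\alpha^{k/4}$. Summing over $j$, a fast outcome has probability at most
\[
2^{n^2}\Big[(C\alpha^{1/4})^{k^2}+(n+1)(2n^2\alpha^{k/4})^{ck}\Big].
\]
Since $k\ge cn$, this is at most $4^{-n^2}$ when $\alpha$ is small enough.
\end{proof}

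\begin{corollary}\label{cor:three}
For fixed $d>0$, whp $r_3=\frac12\log n+O(1)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:half} gives the upper bound. Independent uniform signs give $\|W\|\le C/\sqrt n$ whp, which is the lower bound.
\end{proof}

\begin{remark}
In every random scenario of \cite{YaoLi} with fixed connectivity $P$, whp each individual listens to at least $Pn/3$ others. For Gaussian strengths, the fastest of those scenarios are thus optimal up to an additive constant among all assignments with this property.
\end{remark}

\subsection{An upper bound for all five types}

\begin{theorem}\label{thm:one}
Fix $d>\mu$. Then whp $r_5\le\log n-\log(d/\mu-1)+o(1)$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic}, every assignment has $\tr W=\sum_id/D_i\ge d/\mu-o(1)$. By Lemma \ref{lem:mult}, every complete assignment has $\tr W\le1+ne^{-r(W)}$.
\end{proof}

The condition $d>\mu$ follows from Assumption 2 of \cite{YaoLi}.

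\subsection{Moving the eigenvalues of a random core}

The construction uses the parameters
\begin{equation}\label{eq:par}
\Lambda=e^{\ell^5},\qquad J=\lceil\ell^5\rceil,\qquad \eta=e^{-\ell^{11}},\qquad s=\lceil\ell^{12}\rceil,
\end{equation}
and $M$ is the largest odd integer not exceeding $n\ell^{-18}$.

The \emph{core} consists of $M$ individuals, indexed by $1,\dots,M$. They listen to each other with independent uniform signs. They also listen, with positive signs, to a \emph{hub} $h$ and a \emph{leader} $o$, and to nobody else. The signed strengths inside the core form independent standard Gaussian vectors $\xi_i=(\xi_{ij})_{j\ne i}$. Put
\[
\sigma_i=Z_{ih}+Z_{io},\qquad D_i=d+\sigma_i+\|\xi_i\|_1,\qquad \bar D=d+(M+1)\mu,\qquad \tau_i=D_i/\bar D .
\]
Let $A$ be the core block of $W$, let $v_i=Z_{ih}/D_i$, and let $B=\bar DA-dI$. Then $B_{ij}=\xi_{ij}/\tau_i$ and $B_{ii}=d(1/\tau_i-1)$. The rows of $B$ are independent and have densities on $\R^M$, so its eigenvalues are almost surely simple. Let $\cG_i$ be the event $|\tau_i-1|\le\ell/\sqrt M$. Whp all $\cG_i$ hold, and
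\begin{equation}\label{eq:norm}
\|B\|\le3\sqrt M,\qquad\|A\|\le4/\sqrt M,\qquad\max_{i,j}|A_{ij}|\le\ell/M .
\end{equation}

We will show that a hub with an arbitrary real row of size at most $\Lambda$ could move all eigenvalues of the core close to zero. The first lemma compares a normalized row with a Gaussian row.

\begin{lemma}\label{lem:density}
Let $k\in\{1,2\}$, and let $U$ be an $M\times k$ matrix with orthonormal columns. Write its $i$-th row as $u^T$, assume $\|u\|<1$, and put $x=M\|u\|^2$. Let $f_i$ be the density of the $i$-th row of $BU$ restricted to $\cG_i$. For $\|\psi\|\le3\sqrt x$,
\[
f_i(\psi)\le\frac{\varphi(\psi)}{\sqrt{1-\|u\|^2}}\exp\Big(\frac{C\ell^4}M+\frac{x}{100}1_{\{x>\ell^2\}}\Big).
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_i$. Let $U'$ be $U$ without row $i$, and put $\Sigma=U'^TU'=I-uu^T$ and $N=U'\Sigma^{-1}$. The vector $Y=U'^T\xi$ is Gaussian with covariance $\Sigma$, and $\xi^\perp=\xi-NY$ is independent of $Y$. Define the convex function $H(y)=\|\xi^\perp+Ny\|_1$.

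When $\tau_i=\tau$, the $i$-th row of $BU$ equals $\psi$ exactly if $Y=y_\tau:=\psi+(\tau-1)(\psi+du)$. In that case $\sigma_i=\sigma(\tau):=\bar D\tau-d-H(y_\tau)$. Let $f_\sigma\le1$ be the density of $\sigma_i$, and let $\varphi_\Sigma$ be that of $Y$. Then
\[
f_i(\psi)=\E_{\xi^\perp}\int_{|\tau-1|\le\ell/\sqrt M}\tau^k\varphi_\Sigma(y_\tau)\,\bar Df_\sigma(\sigma(\tau))\,d\tau .
\]
We have $\varphi_\Sigma\le(1-\|u\|^2)^{-1/2}\varphi$. Also $\tau^k\varphi(y_\tau)\le\varphi(\psi)e^{\kappa(\tau-1)}$, where $\kappa=k-\langle\psi,\psi+du\rangle$ and $|\kappa|\le2+12x$. It remains to bound the expectation of
\[
\mathcal I=\int_{|\tau-1|\le\ell/\sqrt M}e^{\kappa(\tau-1)}\bar Df_\sigma(\sigma(\tau))\,d\tau .
\]
Always $\mathcal I\le Me^{|\kappa|\ell/\sqrt M}$, and this is at most $e^{x/100}$ if $x>\ell^2$.

Now let $x\le\ell^2$, so that $\|N\|\le2$, $\|y_\tau\|\le4\ell$ and $\mathcal I\le2M$. For fixed $\|y\|\le11\ell$, the difference $\|\xi+Ny\|_1-\|\xi\|_1$ is a sum of independent terms. The $j$-th term has modulus at most $|(Ny)_j|$ and mean in $[0,(Ny)_j^2]$. Apply Hoeffding's inequality on a net of mesh $1/M$. With probability at least $1-e^{-c\ell^2}$, the difference is $O(\ell^2)$ for all such $y$, and also $\|Y\|\le\ell$. Since $H(y)=\|\xi+N(y-Y)\|_1$, the function $H$ then varies by $O(\ell^2)$ on the ball of radius $10\ell$. By convexity, it is $C\ell$-Lipschitz on the ball of radius $5\ell$.

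This last property depends only on $\xi^\perp$. When it holds,
\[
\sigma'(\tau)\ge\bar D-C\ell^2\ \text{ a.e.},\qquad \bar D(\tau-1)=\sigma(\tau)+d+H(0)-\bar D+O(\ell^2).
\]
Changing the variable from $\tau$ to $\sigma$ gives
\[
\E\mathcal I\le e^{C\ell^4/M}\,\E e^{\kappa\sigma_i/\bar D}\ \E e^{\kappa(d+H(0)-\bar D)/\bar D}+2Me^{-c\ell^2}.
\]
The first expectation on the right is at most $e^{C\ell^2/M}$. The coordinates of $\xi^\perp$ have variances at most $1$ with sum $M-1-k$, so $\E H(0)=\bar D+O(1)$. Moreover, $H(0)$ is a $\sqrt M$-Lipschitz function of $\xi$. Gaussian concentration bounds the second expectation by $\exp(C|\kappa|/M+C\kappa^2/M)$. Hence $\E\mathcal I\le e^{C\ell^4/M}$.
\end{proof}

\begin{lemma}\label{lem:derivative}
Whp every eigenvalue $\zeta$ of $B$ satisfies
\[
|\chi_B'(\zeta)|\ge e^{-C\ell^4}\max\big(|\zeta|,\sqrt{M/e}\,\big)^M .
\]
\end{lemma}

\begin{proof}
Put $\vartheta(G)=1$ for $k=1$, and $\vartheta(G)=|(G_{11}-G_{22})^2+4G_{12}G_{21}|$ for $k=2$. In the second case, $\vartheta(G)$ is the squared distance between the two eigenvalues of $G$. Apply Lemma \ref{lem:schur} with $\cG=\bigcap_i\cG_i$ and
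\[
\phi(G)=(M/e)^{kM/2}\,e^{\|G\|_F^2/2}\,\vartheta(G)^{-1+1/M}\,1_{\{\|G\|\le3\sqrt M\}} .
\]
Let $u_i^T$ be the rows of $U$, and put $x_i=M\|u_i\|^2$. Then $F_U(UG)=\prod_if_i(G^Tu_i)$, while
$\prod_i\varphi(G^Tu_i)=(2\pi)^{-kM/2}e^{-\|G\|_F^2/2}$.
By Lemma \ref{lem:density} and the bound on $\Omega_k$, the expectation in Lemma \ref{lem:schur} is at most
\begin{equation}\label{eq:KR}
e^{C\ell^4}\int_{\|G\|\le3\sqrt M}\vartheta(G)^{-1+1/M}dG\ \cdot\ \E_U\prod_i\frac{\exp(x_i1_{\{x_i>\ell^2\}}/100)}{\sqrt{1-\|u_i\|^2}} .
\end{equation}
The integral is at most $CM^3$. For $k=2$, this follows by integrating first in $G_{12}$ and then in $G_{21}$.

For the last factor we use the Cauchy--Schwarz inequality. Since $\sum_i\|u_i\|^2=k$, fewer than four indices have $\|u_i\|^2>1/2$. Therefore
\[
\prod_i(1-\|u_i\|^2)^{-1}\le e^4\sum_i(1-\|u_i\|^2)^{-4}.
\]
The right side has mean $O(M)$, because $\|u_i\|^2$ has the law $\mathrm{Beta}(k/2,(M-k)/2)$. Next, with $\Theta(t)=t^21_{\{t^2>\ell^2/2\}}$, we have $x_i1_{\{x_i>\ell^2\}}\le2\sum_{j\le k}\Theta(\sqrt MU_{ij})$. A column of $U$ has the law of $\gamma/\|\gamma\|$ for a standard Gaussian vector $\gamma$. The event $\|\gamma\|^2\ge M$ is independent of this direction and has probability at least $1/4$. H\"older's inequality now gives
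\[
\E\exp\Big(\frac1{50}\sum_ix_i1_{\{x_i>\ell^2\}}\Big)\le4\big(\E e^{\Theta(\gamma_1)/10}\big)^M\le4(1+e^{-c\ell^2})^M\le C .
\]
Thus \eqref{eq:KR} is at most $e^{C\ell^4}$. By Markov's inequality, whp $\Delta_\cV\ge e^{-C\ell^4}\phi(G_\cV)$ for all invariant subspaces of dimension $1$ or $2$. By \eqref{eq:norm}, the indicator in $\phi(G_\cV)$ equals $1$.

Put $\Phi(\zeta)=(M/e)^{M/2}e^{|\zeta|^2/2}$. For a real eigenvalue we obtain $|\chi_B'(\zeta)|=\Delta_\cV\ge e^{-C\ell^4}\Phi(\zeta)$. For a nonreal eigenvalue, take the invariant plane of $\zeta$ and $\bar\zeta$. There $\|G_\cV\|_F^2\ge2|\zeta|^2$ and $|\chi_B'(\zeta)|^2=\Delta_\cV\vartheta$, so
\[
\Delta_\cV\,\vartheta^{1-1/M}\ge e^{-C\ell^4}\Phi(\zeta)^2\ge1 .
\]
Since $\Delta_\cV\le(36M)^{M-2}$, this forces $\vartheta^{1/M}\ge1/(36M)$. Hence $|\chi'_B(\zeta)|\ge e^{-C\ell^4}\Phi(\zeta)$ in this case too. Finally, $\Phi(\zeta)\ge\max(|\zeta|,\sqrt{M/e})^M$ because $t-1\ge\log t$.
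\end{proof}

\begin{lemma}\label{lem:feedback}
Whp, for every $w\in[0,M^{-1/2}]$ there is a real row $p\in\R^M$ such that
\begin{enumerate}
\item[(a)] $\|p\|_1\le\Lambda$;
\item[(b)] the matrix $Q=\begin{pmatrix}w&p\\ v&A\end{pmatrix}$ has $\rho(Q)\le\ell^2/M$;
\item[(c)] $|pA^lv|\le M^{-1-(l+2)/25}$ for all $l\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that whp
\begin{equation}\label{eq:traces}
|\tr A^k|\le\ell^{k+1}M^{-k/2}\qquad(k=2,3,4).
\end{equation}
Expand $(\tr A^k)^2$ over pairs of closed walks, and average over the signs. A pair contributes only if it uses each directed non-loop edge an even number of times. Each vertex of a nonconstant walk is the tail of such an edge. So the pair visits at most $k$ vertices if neither walk is constant, and at most $1+k/2\le k$ vertices otherwise. When $\max|A_{ij}|\le\ell/M$, the average is thus at most $CM^k(\ell/M)^{2k}$. Markov's inequality gives \eqref{eq:traces}.

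Define
\[
\omega=\frac{w+\tr A}{M+1},\qquad\omega'=\frac{w^2+\tr A^2}{M+1}-\omega^2,\qquad T(z)=\big((z-\omega)^2-\omega'\big)^{(M+1)/2}.
\]
The roots of $T$ have sum $w+\tr A$ and sum of squares $w^2+\tr A^2$. The events $\cG_i$ and \eqref{eq:traces} give
\begin{equation}\label{eq:omega}
|\omega-d/\bar D|\le C\ell M^{-3/2},\qquad|\omega'|\le C\ell^3M^{-2}.
\end{equation}
In particular, the roots have modulus at most $\ell^2/M$.

For each eigenvalue $\lambda$ of $A$, choose a left eigenvector $z_\lambda$ in which a coordinate of largest modulus equals $1$. Condition on all $\xi_i$ and $\sigma_i$, which determine $A$. Whp all $\sigma_i\ge1/M$. The variables $Z_{ih}$ are still independent, with densities proportional to $e^{-(t-\sigma_i/2)^2}$ on $[0,\sigma_i]$. These densities are at most $CM$, so each $v_i$ has density at most $CM^2$. A union bound shows that whp $|z_\lambda v|\ge M^{-4}$ for all $\lambda$. Set
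\[
p=-\sum_\lambda\frac{T(\lambda)}{\chi_A'(\lambda)}\,\frac{z_\lambda}{z_\lambda v}.
\]
This row is real, by conjugation symmetry. The polynomial part of $T/\chi_A$ is $z-w$, so partial fractions give
\begin{equation}\label{eq:place}
z-w-p(zI-A)^{-1}v=T(z)/\chi_A(z).
\end{equation}
Therefore $\chi_Q=T$, which proves (b).

Write $\lambda=(\zeta+d)/\bar D$ and $R=\max(|\zeta|,\sqrt{M/e})/\bar D$, so that $c/\sqrt M\le R\le1$. By \eqref{eq:omega}, $|T(\lambda)|\le e^{C\ell^3}R^{M+1}$. By Lemma \ref{lem:derivative}, $|\chi'_A(\lambda)|=\bar D^{1-M}|\chi_B'(\zeta)|\ge e^{-C\ell^4}R^M$. Hence $\|p\|_1\le M^6e^{C\ell^4}\le\Lambda$, which is (a).

Let $\delta_k$ be $w^k+\tr A^k$ minus the sum of the $k$-th powers of the roots of $T$. Then $\delta_1=\delta_2=0$. For $k\ge3$ we have $|\delta_k|\le M^{-1-k/20}$. This follows from \eqref{eq:traces} when $k=3,4$, and from $|\delta_k|\le3M(4/\sqrt M)^k$ when $k\ge5$. With $t=1/z$, equation \eqref{eq:place} becomes
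\[
\sum_{l\ge0}(pA^lv)\,t^{l+2}=(1-wt)\Big(1-\exp\sum_{k\ge3}\frac{\delta_kt^k}k\Big).
\]
On the circle $|t|=M^{1/25}$, the right side has modulus at most $1/M$. Cauchy's estimate gives (c).
\end{proof}

\subsection{An assignment that doubles the rate}

The row $p$ is not available in model \eqref{eq:model}, so we reproduce its effect with small groups. A \emph{block} is a set $\cB$ of between $s$ and $2s$ individuals who listen to each other and to one common set of at least $M$ outsiders. The block \emph{hears} $j$ if $j$ is a member or one of those outsiders. Let $\bar D_\cB$ be the common mean of $D_i$, $i\in\cB$.

\begin{lemma}\label{lem:block}
Fix a block $\cB$ and numbers $c_i\in[0,\ell]$, $i\in\cB$, at least half of which lie in $[1/2,2]$. With probability at least $1-n^{-2}$ over the strengths in the rows of $\cB$, the following holds. For every $j$ heard by $\cB$ and every $x\in[-1,1]$, there are signs $\varepsilon_{ij}=\pm1$, $i\in\cB\setminus\{j\}$, with
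\[
\Big|\bar D_\cB\sum_{i\in\cB}c_iW_{ij}-x\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
Fix $j$. The variables $V_i=c_iZ_{ij}\bar D_\cB/D_i$, $i\in\cB\setminus\{j\}$, are independent. Except with probability $e^{-c\ell^2}$, they are all at most $2\ell^2$, and the diagonal term that occurs when $j\in\cB$ is at most $2d\ell$.

Suppose $c_i\in[1/2,2]$. With probability at least $1/2$, the variable $D_i-Z_{ij}$ lies in $[\bar D_\cB/2,2\bar D_\cB]$. Given such a value, $V_i$ is an increasing function of $Z_{ij}$ with derivative at most $4$, and the image of $[0,5]$ contains $[0,1]$. So the density of $V_i$ is at least some $c>0$ on $[0,1]$. We may therefore sample $V_i$ by declaring it, with probability $c$, to be a uniform variable on $[0,1]$. Except with probability $e^{-cs}$, there are at least $cs$ uniform terms, and their sum is at least $cs$.

Reserve $s_0=\lceil C_0\log(2/\eta)\rceil=O(\ell^{11})$ of the uniform terms, and give them independent random signs. A signed sum equals twice a subset sum minus the total. By Lemma \ref{lem:lueker}, except with probability $\eta$, the signed sums of the reserve approximate within $\eta$ every point of an interval $[x_0-2,x_0+2]$ with $|x_0|\le s_0$.

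Sign the nonuniform terms greedily, so that their sum has modulus at most $2\ell^2$, and add the diagonal term if there is one. Then sign each unreserved uniform term so as to move the running sum toward $x-x_0$. These terms are at most $1$ each. Their total is at least $cs-s_0$, which exceeds the initial distance $O(\ell^{11})$. The running sum thus ends within $1$ of $x-x_0$, and the reserve completes the approximation. A union bound over $j$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $d>0$. Whp there is a complete assignment for which $1$ is a simple eigenvalue of $W$ and all other eigenvalues have modulus at most $17(\log n)^{31}/n$. In particular,
\[
r_5\ge\log n-31\log\log n-\log17 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: who listens to whom.}
Set aside the leader $o$, the hub $h$ and the core. Divide the other individuals into an ordered list of blocks of size $s$, allowing the last block to have size less than $2s$. Put $m=\lfloor M/(sJ)\rfloor$. The first $(J+1)m$ blocks form \emph{relay layers} $\cR_J,\dots,\cR_0$ of $m$ blocks each. The remaining blocks form the \emph{chain} $\cK_0,\dots,\cK_L$, where $L\ge n/(2s)$. The order is
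\[
o,\quad h,\quad\text{core},\quad\cR_J,\ \dots,\ \cR_0,\quad\cK_0,\ \dots,\ \cK_L .
\]
Treat $o$, $h$, the core and each block as a group. Everyone listens to all earlier groups and to the other members of their own group. There are two further rules:
\begin{itemize}
\item the hub listens to $\cR_0\cup\cK_0$;
\item for $l<L$, the members of $\cK_l$ listen to $\cK_{l+1}$.
\end{itemize}
Every pair interacts, so any choice of signs gives a complete assignment. The core has the signs of the previous subsection, and the hub uses positive signs. Signs not specified below are positive. The random core signs are only a tool for showing that a good assignment exists.

Whp $M/(2J)\le D_h\le M$, and $D_i\ge M/2$ in all blocks. Also $\bar D_\cB\le2M$ for the relay blocks, and $\bar D_\cB\le n$ for all blocks. Take $p$ from Lemma \ref{lem:feedback} with $w=d/D_h$.

The leader listens to nobody, so it contributes the eigenvalue $1$. The other eigenvalues are those of the matrix $W'$ obtained by deleting its row and column. Let $p_0$ be the off-diagonal part of the hub's row in $W'$. Let $\tW$ be $W'$ with $p_0$ replaced by $p$; rows indexed by the core are always extended by zeros. Then
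\[
W'=\tW+e_hy_0,\qquad y_0=p_0-p,
\]
and $\|y\tW\|_1\le2\Lambda\|y\|_1$ for every row $y$. Put $y_l=y_0\tW^l$. With
\[
a_l=\ell^{-18l}/D_h,\qquad b_l=(2n)^{-l}/D_h,
\]
define the target rows
\[
\hat y_0=y_0,\qquad
\hat y_l=\begin{cases}a_l\one_{\cR_l}+b_l\one_{\cK_l}-pA^l,&1\le l\le J,\\ b_l\one_{\cK_l},&J<l\le L.\end{cases}
\]
All targets vanish at the hub. We will choose the signs so that
\begin{equation}\label{eq:goal}
\|y_l-\hat y_l\|_1\le\eta^{1/4}b_l\qquad(0\le l\le L).
\end{equation}

We use Lemma \ref{lem:block} in the following form. Suppose $y$ is supported on a block $\cB$, with entries $\gamma c_i$ for some $\gamma>0$. In each column heard by $\cB$, the entry of $y\tW$ can be given any value of modulus at most $\gamma/\bar D_\cB$, with error at most $\gamma\eta$. Different columns use different signs. In the columns not heard by $\cB$, the entry is zero.

\emph{Step 2: the relay layers cancel the core.}
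Let $0\le l\le J$. Put $c_i=Z_{hi}$ if $l=0$, and $c_i=1$ otherwise. Then $\hat y_l$ has entries $a_lc_i$ on $\cR_l$ and $b_lc_i$ on $\cK_l$. The hub's row is independent of the rows of the blocks, and $\Prob(1/2\le Z_{hi}\le2)>0.57$. So whp the conclusion of Lemma \ref{lem:block} holds for all these blocks.

Multiplication by $\tW$ sends the core part $-pA^l$ of $\hat y_l$ to $-pA^{l+1}-(pA^lv)e_h^T$. We ask that the part on $\cR_l$ be sent to
\[
(pA^lv)e_h^T+a_{l+1}\one_{\cR_{l+1}}\quad\text{if }l<J,\qquad\quad (pA^Jv)e_h^T+pA^{J+1}\quad\text{if }l=J .
\]
All $m$ blocks of $\cR_l$ hear every column in which this request is nonzero. Together they can supply any value of modulus at most $ma_l/(2M)$, and $ma_l/(2M)\ge a_{l+1}$. Every requested entry has modulus at most $a_{l+1}$. Indeed, $a_{l+1}\ge\ell^{-18(l+1)}/M$, while Lemma \ref{lem:feedback} and \eqref{eq:norm} give
\[
|pA^lv|\le M^{-1-(l+2)/25},\qquad\|pA^{J+1}\|\le\Lambda(4/\sqrt M)^{J+1}\le(4e/\sqrt M)^{J+1}.
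\]
We also ask that the part on $\cK_l$ be sent to $b_{l+1}\one_{\cK_{l+1}}$. This is within range, because $b_{l+1}\le b_l/n$.

Different values of $l$ use different rows. We can therefore meet all the requests at once, and obtain $\|\hat y_l\tW-\hat y_{l+1}\|_1\le n^2\eta$ for $0\le l\le J$. Consequently, for $l\le J+1$,
\[
\|y_l-\hat y_l\|_1\le(J+1)(2\Lambda)^Jn^2\eta=e^{O(\ell^{10})}\eta\le\eta^{1/2}.
\]
Since $b_{J+1}\ge e^{-C\ell^6}$, this proves \eqref{eq:goal} for $l\le J+1$, whatever signs are chosen later.

\emph{Step 3: each block of the chain cancels the accumulated error.}
Suppose \eqref{eq:goal} holds for some $l$ with $J<l<L$. By the listening rules, $y_l$ vanishes after $\cK_l$, and it is determined by the rows that precede $\cK_l$. The signs in those rows were chosen without looking at the rows of $\cK_l$. Conditionally on the preceding rows, Lemma \ref{lem:block} therefore applies to $\cK_l$ with the actual coefficients $c_i=y_l(i)/b_l\in[1/2,2]$.

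Let $y'$ be $y_l$ with its entries on $\cK_l$ replaced by zero. The row $y'\tW$ is already determined, and it is supported on columns heard by $\cK_l$. By \eqref{eq:goal},
\[
\|y'\tW\|_1\le2\Lambda\eta^{1/4}b_l\le b_{l+1}.
\]
Ask that $y_l-y'$ be sent to $b_{l+1}\one_{\cK_{l+1}}-y'\tW$. Each requested entry has modulus at most $2b_{l+1}=b_l/n$, so it is within range. We obtain
\[
\|y_{l+1}-\hat y_{l+1}\|_1\le n\eta b_l\le\eta^{1/4}b_{l+1}.
\]
The failure probabilities of these steps add up to at most $1/n$. Thus \eqref{eq:goal} holds whp.

\emph{Step 4: the eigenvalues.}
Put $\theta=8s\ell/M$. Separating the hub and the core from the blocks, we have
\[
\tW=\begin{pmatrix}Q&0\\ E&F\end{pmatrix},\qquad\|E\|_\infty\le1,\qquad\rho(Q)\le\theta .
\]
By \eqref{eq:basic}, the entries of $F$ have modulus at most $\ell/M$. Let $\Gamma$ be the diagonal matrix equal to $2^k$ on the $k$-th block. No block listens beyond the next one, so
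\[
\|\Gamma^{-1}F\Gamma\|_\infty\le\frac\ell M\cdot2s\cdot\big(2+1+\tfrac12+\cdots\big)=\theta .
\]
Let $2\theta\le|\lambda|\le1$. There are at most $n/s$ blocks, so $\|(\lambda I-F)^{-1}\|_\infty\le2^{n/s}/\theta$. Moreover,
\[
\|(\lambda I-Q)^{-1}\|\le\frac{\|\lambda I-Q\|^M}{|\det(\lambda I-Q)|}\le\frac{(2\Lambda)^M}{\theta^{M+1}}=e^{O(M\ell^5)}=e^{o(n/s)} .
\]
Together these give $\|(\lambda I-\tW)^{-1}e_h\|_\infty\le3^{n/s}\le9^L$.

Suppose that such a $\lambda$ is an eigenvalue of $W'=\tW+e_hy_0$. The matrix determinant lemma gives
\[
1=y_0(\lambda I-\tW)^{-1}e_h=\sum_{l<L}\frac{y_l(h)}{\lambda^{l+1}}+\frac{y_L(\lambda I-\tW)^{-1}e_h}{\lambda^L}.
\]
By \eqref{eq:goal}, $|y_l(h)|\le\eta^{1/4}(2n)^{-l}$ and $\|y_L\|_1\le3s(2n)^{-L}$. Since $2n|\lambda|\ge18$, the right side has modulus at most $\eta^{1/4}/\theta+3s\,2^{-L}<1$. This is a contradiction. As $\rho(W')\le\|W'\|_\infty\le1$, we conclude that $\rho(W')<2\theta\le17\ell^{31}/n$.
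\end{proof}

Corollary \ref{cor:three} and Theorems \ref{thm:one} and \ref{thm:main} solve the problem of Section \ref{sec:setup} to leading order.

\begin{corollary}\label{cor:double}
Fix $d>\sqrt{2/\pi}$. Whp
\[
r_3=\tfrac12\log n+O(1),\qquad r_5=\log n+O(\log\log n).
\]
In particular, $r_5/r_3\to2$ in probability.
\end{corollary}

\begin{remark}
In the construction, the hub, the core and the relay layers listen to only $o(n)$ individuals. Theorem \ref{thm:half} shows that some such individuals are necessary whenever $r-\frac12\log n\to\infty$. The leader has a technical role: its strengths keep $v$ random once $A$ is known. Because of the leader, the opinions converge to multiples of the leader's opinion, which need not be equal.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} is an asymptotic existence result. We have not optimized the exponent $31$, and the bound beats the random scenarios only for very large $n$. The choice of signs uses the strengths to high precision, and we do not claim a polynomial-time algorithm. As in \cite{YaoLi}, the rate measures long-run decay and does not bound the transient.
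\end{remark}

\section{Illustrative examples}\label{sec:ex}

\begin{example}
Take the complete network with $d=5$, the level used in most simulations of \cite{YaoLi}. Up to $o(1)$, the formulas of that paper give the rate $\frac12\log n+\log\mu\approx\frac12\log n-0.23$ for the random mixture. For mutual trust they give $\frac12\log n-\frac12\log(\pi/2-1)\approx\frac12\log n+0.28$. By Corollary \ref{cor:three}, no bilateral assignment improves on these by more than a constant. With all five types, whp
\[
\log n-31\log\log n-\log17\ \le\ r_5\ \le\ \log n-1.66 .
\]
\end{example}

\begin{example}
Theorem \ref{thm:half} depends on the randomness of the strengths. If all strengths equal $1$, all pairs have type $(+/+)$ and $d=5$, then the only eigenvalue other than $1$ is $4/(n+4)$. The rate is then $\log n-O(1)$. Gaussian strengths halve this rate for every complete bilateral assignment, and Theorem \ref{thm:main} restores it to leading order.
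\end{example}

\section{Conclusion}\label{sec:con}

We have determined how far the rates of \cite{YaoLi} can be improved by choosing interaction types, for the complete network with Gaussian strengths and fixed $d>\sqrt{2/\pi}$. Bilateral types gain at most an additive constant. All five types together gain a factor of two asymptotically, and no more.

Three questions remain open. We have not proved Theorem \ref{thm:main} for connectivity $P<1$ or for other laws of the strengths; the main missing step is an analogue of Lemma \ref{lem:feedback}. We do not know whether the $\log\log n$ term in Corollary \ref{cor:double} is necessary. Finally, Theorem \ref{thm:half} concerns dense networks, and it would be interesting to know whether $\frac12\log(nP)+O(1)$ bounds every bilateral assignment when $P\to0$.

\end{document}
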